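# Power-of-two diagonal scalings with guaranteed balance for arbitrary pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diagonal scalings of a complex pencil $\lambda B-A$, square or nonsquare, without zero rows or columns. Balance is measured by the quality factor $q_S$, the largest ratio between two squared row norms or two squared column norms. Dopico, Quintana and Van Dooren proved that a regularized scaling problem always has a unique bounded solution. We show that this solution can be arbitrarily badly balanced for all values of the regularization parameter simultaneously. We replace it by a uniquely determined scaling with power-of-two entries, computed in finitely many steps, whose quality factor is at most $4$ times the infimum over all real scalings. For a regular pencil, all row and column norms can be placed in $[1,2]$. For prescribed intervals of ratio $q\ge4$ for the squared norms, the method succeeds whenever some power-of-two scaling does. If that scaling has condition number $K$, the computed one has condition number at most $qK^2$ and costs $O(z\log(qK))$ arithmetic operations, where $z$ is the number of nonzero entries. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time method improves the threshold $4$ or the exponent $2$, even for regular pencils.

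## 1. Introduction

The scaling problem for an $m\times n$ complex pencil $\lambda B-A$ asks for positive diagonal matrices $D_\ell$ and $D_r$ such that the rows of $D_\ell(\lambda B-A)D_r$ have similar norms, and so do its columns. The squared norms are the row sums $r_i$ and the column sums $c_j$ of
$$
\widetilde M:=D_\ell^2MD_r^2,\qquad\text{where}\quad M=[m_{ij}]:=|A|^{\circ2}+|B|^{\circ2}.
$$
As in [8], we measure the result by the quality factor
$$
q_S:=\max\left\{\frac{r_{\max}}{r_{\min}},\ \frac{c_{\max}}{c_{\min}}\right\}.
$$
When a scaling precedes an eigenvalue computation, its diagonal entries should be integer powers of $2$, so that applying it causes no rounding errors [16]. We call such scalings *binary*.

Methods for regular pencils were given by Ward [22] and by Lemonnier and Van Dooren [14]. Dopico, Quintana and Van Dooren [8] treated arbitrary pencils. Their main theorem states that a regularized minimization problem has a unique bounded solution, which the Sinkhorn–Knopp algorithm [20] computes. The theorem does not bound the quality factor or the condition numbers of this solution. The solution must also be rounded to powers of $2$, which can multiply $q_S$ by up to $16$. In their experiments, values of $q_S$ as large as $9.9\cdot10^{22}$ remain after scaling and do not improve with smaller regularization parameters.

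Real scalings of nonnegative matrices have been studied extensively. Existence conditions are given in [18], and row and column sums constrained to intervals are treated in [2, 4]. Other regularizations appear in [7, 9], and the Sinkhorn–Knopp iteration on nonscalable matrices is analyzed in [3, 12]. Fast algorithms and recent convergence rates can be found in [1, 5, 13, 21]. To our knowledge, this literature does not determine the balance that binary scalings can achieve, or the complexity of achieving it.

In this paper we keep the conclusions of the theorem of [8], namely existence, uniqueness, boundedness and computation by row and column updates. We obtain them for a different optimization problem, posed directly over binary scalings, and we add the following guarantees for pencils without zero rows or columns.

- The scaling satisfies $q_S\le4q_*$. Here $q_*$ is the infimum of $q_S$ over all real scalings, and it depends only on the zero pattern. This gives $q_S\le4$ for regular pencils, and $q_S\le8$ for pencils without zero minimal indices (Corollaries 3.4 and 3.6).
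- For prescribed intervals of ratio $q\ge4$, the method finds a binary scaling with sums in those intervals whenever one exists. Its condition number is at most $q$ times the square of the best possible one (Theorem 3.3).
- For rational data, $q_S\le(1+\epsilon)\max\{4,q_{\rm bin}\}$ is achieved in time polynomial in the input length and $1/\epsilon$, where $q_{\rm bin}$ is the infimum over binary scalings (Theorem 4.2).
- The threshold $4$ and the square are optimal for polynomial-time methods, unless $\mathrm P=\mathrm{NP}$ (Theorem 4.3).

Several ingredients come from earlier work. Updates by powers of the radix go back to Parlett and Reinsch [16]. A raising phase followed by a lowering phase, each with an outcome independent of the order of the updates, was used by Schulman and Sinclair [19] for max-norm balancing by similarity. The comparison argument is of the kind used for M-functions [17], and shrinking the gaps of a scaling vector is a known device; see [6]. The formula for $q_*$ is a Hall-type statement in the spirit of [2, 18], and we do not regard it as the main novelty.

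The paper is organized as follows. Section 2 recalls the regularized method and shows where it fails. Section 3 develops the new method and proves the main theorem. Section 4 studies optimal binary scalings. Section 5 contains examples, and Section 6 some concluding remarks.

## 2. Preliminaries: regularized scalings and the zero pattern

We assume throughout that $M$ has no zero rows or columns. Such rows and columns are unaffected by scaling and can be deleted. A *line* is a row or a column, and $z$ is the number of nonzero entries of $M$. The *condition number of a scaling* is
$$
\kappa:=\max\{\kappa_2(D_\ell^2),\kappa_2(D_r^2)\},
$$
where $\kappa_2$ is the spectral condition number. We often write $D_\ell^2=\operatorname{diag}(x_i)$ and $D_r^2=\operatorname{diag}(y_j)$.

We first recall the result to be improved.

**Theorem 2.1** ([8, Theorems 5.2 and 5.3]). *For $\alpha,c_0>0$, the problem*
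$$
\inf_{\det D_\ell^2\det D_r^2=c_0}\ 2\left(\|D_\ell AD_r\|_F^2+\|D_\ell BD_r\|_F^2\right)+\alpha^2\left(\frac{\|D_\ell\|_F^4}{m^2}+\frac{\|D_r\|_F^4}{n^2}\right)\tag{2.1}
$$
*has a unique bounded solution. For some $\gamma>0$ and all $i,j$, it satisfies*
$$
r_i+\frac{\alpha^2}{m^2}x_i\|D_\ell\|_F^2=\gamma^2,\qquad c_j+\frac{\alpha^2}{n^2}y_j\|D_r\|_F^2=\gamma^2.\tag{2.2}
$$

No choice of the parameters makes this solution well balanced in general.

**Proposition 2.2.** *Let $0<\tau<1$ and*
$$
\lambda B-A=\begin{bmatrix}\lambda&-\tau&0\\0&0&\lambda\\0&0&-\tau\end{bmatrix}.\tag{2.3}
$$
*For all $\alpha,c_0>0$, the solution of (2.1) has $q_S>1/\tau$. However, the pencil has a scaling with $q_S=2$.*

*Proof.* Put $\sigma=\alpha^2\|D_r\|_F^2/9$ and $s=x_1/\sigma$. The equations (2.2) for the first two columns give
$$
c_1=\gamma^2\frac{s}{1+s},\qquad c_2=\gamma^2\frac{\tau^2s}{1+\tau^2s}.
$$
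The equation for the first row gives $c_1+c_2=r_1<\gamma^2$, which is equivalent to $s<1/\tau$. The ratio $c_1/c_2=(1+\tau^2s)/(\tau^2(1+s))$ is strictly decreasing in $s$ and equals $1/\tau$ at $s=1/\tau$. Hence $q_S>1/\tau$.

The scaling $D_\ell=\operatorname{diag}(1,1,1/\tau)$, $D_r=\operatorname{diag}(1,1/\tau,1)$ gives $q_S=2$. ∎

The variant in [8, Section 5.1] agrees with (2.1), up to a scalar, on square pencils. It therefore has the same defect.

We now describe the obstruction to balancing that lies in the zero pattern. For a set $I$ of rows, let $\Gamma(I)$ be the set of columns having a nonzero entry in some row of $I$. Define $\Gamma(J)$ analogously for a set $J$ of columns.

**Definition 2.3.** With the maxima taken over nonempty sets, let
$$
h_r:=\max_I\frac{|I|}{|\Gamma(I)|},\qquad h_c:=\max_J\frac{|J|}{|\Gamma(J)|},\qquad q_*:=\sqrt{h_rh_c}.
$$

Since $m/n\le h_r\le m$ and $n/m\le h_c\le n$, we have $1\le q_*\le\sqrt{mn}$.

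**Lemma 2.4.** *Every scaling satisfies $q_S\ge q_*$.*

*Proof.* Summing the entries of $\widetilde M$ in the rows of $I$ gives $|I|\,r_{\min}\le|\Gamma(I)|\,c_{\max}$. Thus $h_r\le c_{\max}/r_{\min}$, and likewise $h_c\le r_{\max}/c_{\min}$. Multiplying these inequalities gives $h_rh_c\le q_S^2$. ∎

## 3. The two-phase scaling method for pencils

Fix a real number $\beta>1$. A *$\beta$-scaling* is given by a vector $p=(u,v)\in\mathbb Z^m\times\mathbb Z^n$ through
$$
x_i=\beta^{u_i},\qquad y_j=\beta^{-v_j},\qquad \widetilde m_{ij}=m_{ij}\beta^{u_i-v_j}.
$$
Binary scalings correspond to $\beta=4$. Each coordinate $p_k$ belongs to one line, and $\widetilde M$ is unchanged when a multiple of $\mathbf 1$ is added to $p$. Inequalities between vectors are entrywise. We write $\operatorname{osc}(p)=\max_kp_k-\min_kp_k$, so that
$$
\log_\beta\kappa(p)=\max\{\operatorname{osc}(u),\operatorname{osc}(v)\}.
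$$

Given $a,b>0$ and $q\ge\beta$, we call $p$ *balanced* if
$$
a\le r_i\le qa\quad\text{and}\quad b\le c_j\le qb\qquad\text{for all }i,j.\tag{3.1}
$$
A balanced scaling has $q_S\le q$. We classify the violations of (3.1) by the direction in which the corresponding coordinate has to move:

- a row is *low* if $r_i<a$, and a column is *low* if $c_j>qb$;
- a row is *high* if $r_i>qa$, and a column is *high* if $c_j<b$.

Let $\mathcal U$ be the set of integer vectors with no low line, and $\mathcal L$ the set of those with no high line. The balanced scalings form $\mathcal U\cap\mathcal L$.

Let $p^0=(u^0,0)$, where $u^0$ is the unique integer vector for which all row sums lie in $[a,\beta a)$. In place of (2.1) we consider the two consecutive problems
$$
p^1:=\arg\min\left\{\frac{\det D_\ell}{\det D_r}:\ p\in\mathcal U,\ p\ge p^0\right\},\tag{3.2}
$$
$$
\widetilde p:=\arg\max\left\{\frac{\det D_\ell}{\det D_r}:\ p\in\mathcal L,\ p\le p^1\right\}.\tag{3.3}
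$$
The objective equals $\beta^{\mathbf 1^Tp/2}$, so it is strictly increasing in every coordinate. We will see that both problems are solved by the following procedure.

**Algorithm 1** *(two-phase scaling)*

Initialize: $p=p^0$.

1. While there is a low line, choose any such line $k$ and increase $p_k$ by $1$.
2. While there is a high line, choose any such line $k$ and decrease $p_k$ by $1$.

For $\beta=4$, each step doubles or halves one row or column of the pencil. The analysis requires two lemmas.

**Lemma 3.1.** *Let $q\ge\beta$.*

a) *If $w\in\mathcal U$, $p\le w$ and line $k$ is low at $p$, then $p_k<w_k$. If $w\in\mathcal L$, $p\ge w$ and line $k$ is high at $p$, then $p_k>w_k$.*

b) *If $p\in\mathcal U$ and line $k$ is high at $p$, then $p-e_k\in\mathcal U$.*

*Proof.* Suppose that $p\le p'$ and $p_k=p'_k$. If $k$ is a row, its sum at $p'$ is at most its sum at $p$. If $k$ is a column, its sum at $p'$ is at least its sum at $p$. In both cases,
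$$
k\text{ low at }p\ \Rightarrow\ k\text{ low at }p',\qquad k\text{ high at }p'\ \Rightarrow\ k\text{ high at }p.\tag{3.4}
$$
This proves a).

For b), (3.4) shows that no line other than $k$ is low at $p-e_k$. If $k$ is a row, its new sum exceeds $qa/\beta\ge a$. If $k$ is a column, its new sum is less than $\beta b\le qb$. So $k$ is not low either. ∎

**Lemma 3.2.** *If $qb\ge\beta h_ra$, then $\mathcal U\neq\emptyset$. If $qa\ge\beta h_cb$, then $\mathcal L\ne\emptyset$.*

*Proof.* The second statement is the first one applied to $M^T$, with $a$ and $b$ interchanged. We prove the first.

We begin by showing that there is an $a_0<a$ such that every low row, at any integer vector, has sum at most $a_0$. Otherwise, for some row $i$, there is a sequence of vectors along which $r_i<a$ and $r_i\to a$. The entries of this row are bounded and lie in the sets $m_{ij}\beta^{\mathbb Z}$. After passing to a subsequence, each entry is either constant or tends to $0$. The constant entries then add up to $a$, which contradicts $r_i<a$.

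Now run phase 1 from $p=0$, choosing a low column whenever there is one. Only finitely many column steps can occur in succession, since each divides one column sum by $\beta$ and leaves the other column sums unchanged. It therefore suffices to bound the number of row steps.

The numbers of row steps and column steps performed so far are $U=\mathbf 1^Tu$ and $V=\mathbf 1^Tv$. Let $\Sigma(p)$ be the sum of all entries of $\widetilde M$. A row step increases $\Sigma$ by $(\beta-1)r_i\le(\beta-1)a_0$. A column step decreases it by $(1-1/\beta)c_j>(\beta-1)h_ra$. Hence
$$
0<\Sigma(p)\le\Sigma(0)+(\beta-1)(a_0U-ah_rV).\tag{3.5}
$$

Choose an integer $C\ge0$ such that $m_{ij}\beta^C\ge qb$ whenever $m_{ij}>0$. Just before a row step no column is low, so $u_i-v_j\le C$ whenever $m_{ij}>0$. Consequently, for every integer $t\ge1$,
$$
\Gamma(\{i:u_i\ge t+C\})\subseteq\{j:v_j\ge t\},
$$
and so
$$
|\{i:u_i\ge t+C\}|\le h_r\,|\{j:v_j\ge t\}|.
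$$
Summing over $t$ gives $U-mC\le h_rV$. Together with (3.5), this yields
$$
(a-a_0)U<amC+\frac{\Sigma(0)}{\beta-1}.
$$
Thus the process stops, and it does so at an element of $\mathcal U$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $\lambda B-A$ be an $m\times n$ complex pencil without zero rows or columns. Let $\beta>1$, $q\ge\beta$ and $a,b>0$. Then the following statements hold.*

a) *A balanced $\beta$-scaling exists if $qb\ge\beta h_ra$ and $qa\ge\beta h_cb$. These inequalities hold for every pencil with the choice*
$$
q=\beta q_*,\qquad a=1,\qquad b=\sqrt{h_r/h_c}.\tag{3.6}
$$

b) *A balanced $\beta$-scaling exists if and only if Algorithm 1 terminates. In that case (3.2) and (3.3) have unique solutions and $\widetilde p$ is balanced. The algorithm returns $\widetilde p$, whatever the order of its steps.*

c) *If $w$ is any balanced $\beta$-scaling, then*
$$
\kappa(\widetilde p)\le q\,\kappa(w)^2.
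$$
*Moreover, each line is updated at most $\log_\beta(q\kappa(w))$ times in each phase, and the algorithm takes $O\big(z\log_\beta(q\kappa(w))\big)$ operations.*

Operations are counted in exact arithmetic, with $M$ given by its nonzero entries. Each of the $m$ integer parts of logarithms defining $u^0$ counts as one operation.

*Proof.* Assume first that $\mathcal U$ and $\mathcal L$ are both nonempty. They are invariant under adding integer multiples of $\mathbf 1$, so (3.2) has a feasible point.

Let $w$ be any feasible point of (3.2). By Lemma 3.1 a) and induction, every iterate of phase 1 satisfies $p\le w$. Hence phase 1 terminates, and its last iterate is a feasible point lying below all feasible points. It is therefore the unique solution $p^1$ of (3.2).

In the same way, (3.3) has a feasible point, and the iterates of phase 2 stay above every feasible point. So phase 2 terminates at the unique solution $\widetilde p$ of (3.3).

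Whenever the algorithm terminates, its output lies in $\mathcal L$ by the stopping rule, and in $\mathcal U$ by Lemma 3.1 b). It is therefore balanced. Since a balanced scaling belongs to both $\mathcal U$ and $\mathcal L$, this proves b). Statement a) now follows from Lemma 3.2.

For c), write $w=(u',v')$. We have
$$
\beta^{u'_i-u^0_i-\max v'}\le\frac{r_i(w)}{r_i(p^0)}\le\beta^{u'_i-u^0_i-\min v'},
$$
and the middle term lies in $(1/\beta,q]$. As the exponents are integers,
$$
\min v'\le u'_i-u^0_i\le\max v'+\log_\beta q.
$$
The remaining coordinates of $w-p^0$ are those of $v'$, so they lie in the same interval. Let $t_-$ and $t_+$ be the smallest and largest coordinates of $w-p^0$. Then
$$
\Delta:=t_+-t_-\le\operatorname{osc}(v')+\log_\beta q\le\log_\beta(q\kappa(w)).
$$

The vectors $w-t_+\mathbf 1$ and $w-t_-\mathbf 1$ are balanced, and $p^0$ lies between them. The second is feasible for (3.2), and the first is feasible for (3.3). Thus all iterates of both phases satisfy
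$$
w-t_+\mathbf 1\le p\le w-t_-\mathbf 1.
$$
Each phase is monotone, so it updates each line at most $\Delta$ times. Also $\operatorname{osc}(\widetilde p-w)\le\Delta$, which gives
$$
\kappa(\widetilde p)\le\beta^\Delta\kappa(w)\le q\kappa(w)^2.
$$

Finally, maintain the entries of $\widetilde M$, its line sums, and a list of the lines eligible in the current phase. An update changes only the nonzero entries of one line, its sum, and the sums of the lines crossing it at those entries. Its cost is proportional to the number of those entries. The total cost is $O(z(1+\Delta))$, and $\log_\beta(q\kappa(w))\ge1$. ∎

Let $q_{\rm bin}$ denote the infimum of $q_S$ over binary scalings.

**Corollary 3.4.** *The infimum of $q_S$ over all real scalings is $q_*$. Algorithm 1, with $\beta=4$ and the parameters (3.6), returns a binary scaling with $q_S\le4q_*$. In particular, $q_*\le q_{\rm bin}\le4q_*$.*

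*Proof.* Combine Lemma 2.4 with Theorem 3.3, first letting $\beta\downarrow1$ and then taking $\beta=4$. ∎

**Remark 3.5.** The factor $4$ cannot be lowered. Let $M=\operatorname{diag}(1,\theta,\dots,\theta^{n-1})$ with $\theta=4^{1/n}$, so that $q_*=1$. After any binary scaling, the diagonal entries are $n$ distinct integer powers of $\theta$. Hence $q_{\rm bin}\ge4^{1-1/n}$.

### 3.1. Bounds in terms of the minimal indices

The Kronecker structure [10, Chapter XII] gives bounds on $q_*$ that involve neither the zero pattern nor the dimensions. Let $\nu_r$ and $\nu_\ell$ be the smallest right and left minimal indices of the pencil, with the value $\infty$ if there are none. Equivalently, they are the smallest degrees of nonzero polynomial right and left null vectors.

**Corollary 3.6.** *If $\nu_r,\nu_\ell\ge1$, then $h_c\le1+1/\nu_r$ and $h_r\le1+1/\nu_\ell$. Consequently, Algorithm 1 with $\beta=4$ and $a=b=1$ places all row and column norms*

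a) *in $[1,2]$, if the pencil is regular and $q=4$;*

b) *in $[1,2\sqrt2]$, if the pencil has no zero minimal indices and $q=8$.*

*Proof.* Let $J$ be a set of columns with $|J|>|\Gamma(J)|$, and let $P$ be the subpencil with rows $\Gamma(J)$ and columns $J$. Every polynomial right null vector of $P$, padded with zeros, is a null vector of $\lambda B-A$. So all right minimal indices of $P$ are at least $\nu_r$.

The Kronecker form of $P$ has at least $|J|-|\Gamma(J)|$ right singular blocks, each with at least $\nu_r$ rows. Therefore
$$
\nu_r(|J|-|\Gamma(J)|)\le|\Gamma(J)|.
$$
If $\nu_r=\infty$, no such $J$ exists. This proves the bound on $h_c$, and transposition gives the bound on $h_r$. Statements a) and b) follow from Theorem 3.3. ∎

Statement a) does not require total support, which is necessary for an exact doubly stochastic scaling [20].

## 4. Optimal binary scalings and related problems

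In this section $\beta=4$. Theorem 3.3 compares $\widetilde p$ with scalings whose sums lie in the same intervals. We now compare with all binary scalings.

Put $d=\max\{m,n\}$, and let $\mu$ be the ratio between the largest and smallest nonzero entries of $M$. We will need the following a priori bound.

**Lemma 4.1.** *If there is a binary scaling with $q_S\le q$, then for every $0<\epsilon\le1$ there is one with*
$$
q_S\le(1+\epsilon)q\qquad\text{and}\qquad\kappa\le(16d^2q\mu/\epsilon)^{m+n-1}.
$$

*Proof.* See Appendix A. ∎

**Theorem 4.2.** *Let $\lambda B-A$ have no zero rows or columns, and let $0<\epsilon\le1$.*

a) *Given $q\ge4$ and $K\ge1$, in $O(\epsilon^{-2}z\log q\,\log(qK))$ operations one can either find a binary scaling with*
$$
q_S\le(1+\epsilon)q\qquad\text{and}\qquad\kappa\le(1+\epsilon)qK^2,
$$
*or conclude that no binary scaling has both $q_S\le q$ and $\kappa\le K$.*

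b) *If the entries of $A$ and $B$ have rational real and imaginary parts, a binary scaling with $q_S\le(1+\epsilon)\max\{4,q_{\rm bin}\}$ can be computed in time polynomial in the input length and $1/\epsilon$.*

*Proof.* a) Put $q'=(1+\epsilon)q$. Consider the $O(\epsilon^{-2}\log q)$ pairs
$$
a=(1+\epsilon)^s<4,\qquad b=\frac{m}{nq}(1+\epsilon)^t<\frac{4qm}{n},
$$
where $s,t\ge0$ are integers. For each pair, run Algorithm 1 with the parameters $(a,b,q')$. Abandon a run as soon as some line is updated more than $\log_4(q'K)$ times in one phase. Return the result of any completed run with $\kappa\le q'K^2$. The total cost is as stated, and every completed run has $q_S\le q'$.

Suppose that a binary scaling $w$ has $q_S\le q$ and $\kappa\le K$. After multiplying its $D_\ell$ by a power of $2$, we may assume that $1\le r_{\min}<4$. The inequalities $mr_{\min}\le nqc_{\min}$ and $nc_{\min}\le mqr_{\min}$ give
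$$
\frac m{nq}\le c_{\min}<\frac{4qm}{n}.
$$
Hence one of the pairs satisfies $a\le r_{\min}<(1+\epsilon)a$ and $b\le c_{\min}<(1+\epsilon)b$. For this pair $w$ is balanced. By Theorem 3.3, the corresponding run is completed and has $\kappa\le q'K^2$.

b) Put $\delta=1/\lceil15/\epsilon\rceil$ and $\bar q=\max\{4,q_{\rm bin}\}$. By Corollary 3.4, $\bar q\le4d$. Some binary scaling has $q_S\le(1+\delta)\bar q\le8d$. By Lemma 4.1, another one has
$$
q_S\le(1+\delta)^2\bar q,\qquad\kappa\le K:=(128d^3\mu/\delta)^{m+n-1}.
$$
Apply a), with accuracy $\delta$ and this $K$, to $q=4(1+\delta)^k$ for $k=0,1,\dots$ until a scaling is returned. This happens for some $q\le(1+\delta)^3\bar q$. The result then has
$$
q_S\le(1+\delta)^4\bar q\le(1+\epsilon)\bar q.
$$
The number of trials, $\log K$, and all exponents that occur are polynomially bounded. Hence so are the number of operations and the bit lengths of their operands. ∎

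### 4.1. Optimality of the threshold and of the exponent

The restriction $q\ge4$ and the square in $K^2$ cannot be avoided by polynomial-time methods, unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.3.** *The following problems are NP-hard for regular pencils with rational entries.*

a) *For fixed rational $0<\epsilon<1$: distinguish pencils that have a binary scaling with $q_S\le1+\epsilon$ from pencils all of whose binary scalings have $q_S>4-\epsilon$.*

b) *For fixed $Q\ge4$ and a fixed power $K$ of $4$ with $K>18Q^4$: distinguish pencils that have a binary scaling with $q_S\le4$ and $\kappa\le K$ from pencils for which every real scaling with $q_S\le Q$ has $\kappa\ge K^2/(18Q^4)$.*

*Proof.* We reduce from set splitting, which is NP-complete [15], [11, Problem SP4]. An instance is a family $\mathcal E$ of subsets of $\{1,\dots,\nu\}$, each with two or three elements. The question is whether there is a *splitting*, that is, a two-coloring in which every $e\in\mathcal E$ contains both colors.

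Both constructions use square matrices $M$ of the following form. There are diagonal *blocks* of size $N\times N$ with all entries equal to $1/N$, together with $H$ additional rows and $H$ additional columns. Here $N\ge H$ is a power of $4$. An additional row is *attached to block $k$ with weight $\omega$* if it has the entry $\omega/N$ in every column of that block. Attached columns are defined analogously. Unspecified entries are zero.

In each construction, the entries of $M$ are squares of rationals, and $M$ has a positive diagonal in the sense of [20], that is, a nonzero term in its permanent. Put the square roots of the entries on that diagonal in $B$, and the other square roots in $A$. Then $B$ is nonsingular, so $M$ comes from a regular rational pencil.

To exhibit the diagonal, we pair additional rows with additional columns attached to a common block, and give each pair its own index $l\le N$. The row of the pair is matched with column $l$ of the block, and the column of the pair with row $l$. Unused indices of the blocks are matched with themselves.

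Since $M$ is square, every scaling has $c_{\min}\le r_{\max}$ and $r_{\min}\le c_{\max}$. Hence any two line sums differ by a factor of at most $q_S^2$.

*Construction for a).* Put $Q=4-\epsilon$. Fix a square $\theta$ of a rational with $1<\theta<4/Q$. Fix positive integers $T$ and $L$ with
$$
\theta^T\ge13,\qquad(2+\theta^T)4^{-L}\le\epsilon.
$$
Take blocks $0,1,\dots,\nu$. For each $e\in\mathcal E$ and $t=0,\dots,T$, add one row and one column, both labelled $(e,t)$ and paired with each other. Attach both to block $0$ with weight $\theta^t$, and to each block $k\in e$ with weight $1$. Take $N$ to be the least power of $4$ exceeding $64H/\epsilon$.

Suppose there is a splitting. Put $g_0=0$, and $g_k=\pm kL$ according to the color of $k$. Use $x=4^{-g_k}$ and $y=4^{g_k}$ on block $k$. On the row and the column $(e,t)$ use, respectively,
$$
x=4^{-\max_{k\in e}g_k},\qquad y=4^{\min_{k\in e}g_k}.
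$$
The numbers $g_k$ are at least $L$ apart, and $\min_{k\in e}g_k<0<\max_{k\in e}g_k$. So each additional line has sum in $[1,1+(2+\theta^T)4^{-L}]$. Its nonzero entries come in groups of $N$ equal numbers, and are therefore at most $2/N$. Each line of a block thus has sum in $[1,1+2H/N]$. Hence $q_S\le1+\epsilon$.

Conversely, suppose a binary scaling has $q_S\le Q$. The rows of block $k$ are identical in $M$ and $Q<4$, so they all have the same factor $X_k$. Likewise, its columns have the same factor $Y_k$. Each row of the block has sum $X_kY_k+\gamma_k$, where $\gamma_k$ comes from the additional columns and satisfies
$$
N\gamma_k\le Hc_{\max}\le16Hr_{\min}.
$$
It follows that $Qr_{\min}/4<X_kY_k\le Qr_{\min}$. The products $X_kY_k$ are powers of $4$, so they are all equal.

We claim that $\max_{k\in e}Y_k>Y_0$ for every $e\in\mathcal E$. If not, then $\sum_{k\in e}Y_k\le3Y_0$. Row $(e,t)$ has sum $x_{e,t}f_t$, where $f_t=\sum_{k\in e}Y_k+\theta^tY_0$. We have
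$$
1<\frac{f_{t+1}}{f_t}\le\theta,\qquad\frac{f_T}{f_0}\ge\frac{3+\theta^T}{4}\ge4.
$$
If $x_{e,t+1}\neq x_{e,t}$, the ratio of the sums of rows $(e,t+1)$ and $(e,t)$ is either greater than $4$ or at most $\theta/4<1/Q$. Both are impossible, so $x_{e,t}$ does not depend on $t$. But then the sums of rows $(e,T)$ and $(e,0)$ have ratio at least $4$. This contradiction proves the claim.

The same argument for columns gives $\max_{k\in e}X_k>X_0$, that is, $\min_{k\in e}Y_k<Y_0$. Coloring $k$ according to whether $Y_k>Y_0$ yields a splitting.

*Construction for b).* Fix a power $R$ of $4$ with $R\ge2Q^2$, and take blocks $1,\dots,\nu$. For each $e\in\mathcal E$, add

- $R-1$ *test rows*, attached to each block $k\in e$ with weight $1/K$;
- $R$ *test columns*, attached to each block $k\in e$ with weight $1$;
- one *relay row*, with the entry $K/R$ in each of these $R$ columns.

Take $N$ to be the least power of $4$ with $N\ge H=R|\mathcal E|$. For the positive diagonal, match the relay row with one test column, and pair the other test columns with the test rows.

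Suppose there is a splitting. On block $k$, use $y=1$ or $y=K$ according to the color of $k$, and $x=1/y$. Use the factor $1$ on the test rows and columns, and $1/K$ on the relay rows. The test lines then have sums in $[1,4]$, the relay rows have sum $1$, and the lines of the blocks have sums in $[1,1+H/N]$. Thus $q_S\le4$ and $\kappa\le K$.

Suppose now that there is no splitting, and take any real scaling with $q_S\le Q$. Multiply $D_\ell$ by a scalar so that all line sums lie in $[\delta,1]$, where $\delta=Q^{-2}$. Let $X_k$ and $Y_k$ be the averages of $x$ and $y$ over block $k$. The entries of this block add up to $NX_kY_k$, so $X_kY_k\le1$.

There are $e,f\in\mathcal E$ such that
$$
\max_{k\in e}Y_k\le\min_{k\in f}Y_k.\tag{4.1}
$$
Indeed, otherwise some threshold would lie strictly between all the minima and all the maxima, and it would define a splitting.

Let $x'$ be the factor of a test row of $e$. Its row sum gives
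$$
x'\ge\frac{\delta K}{3\max_{k\in e}Y_k}.
$$
Let $x''$ be the factor of the relay row of $f$, and let $\bar y$ be the average factor of the test columns of $f$. The sum of the relay row and the total sum of these columns give
$$
Kx''\bar y\le1,\qquad R\bar y\sum_{k\in f}X_k+Kx''\bar y\ge R\delta.
$$
Since $1\le R\delta/2$ and $X_k\le1/Y_k$, we obtain $\bar y\ge(\delta/6)\min_{k\in f}Y_k$. Therefore
$$
x''\le\frac{6}{\delta K\min_{k\in f}Y_k}.
$$
By (4.1), $\kappa\ge x'/x''\ge\delta^2K^2/18=K^2/(18Q^4)$.

Both constructions take polynomial time. ∎

In particular, unless $\mathrm P=\mathrm{NP}$, the number $4$ in Theorem 4.2 b) cannot be replaced by a smaller constant. Taking $K$ large in Theorem 4.3 b) shows that the bound in Theorem 4.2 a) for $q=4$ cannot be replaced by $CK^{2-\eta}$, for any constants $C,\eta>0$. This remains true if the output may be a real scaling with any fixed bound on $q_S$.

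## 5. Examples

**Example 5.1.** Consider the pencil (2.3) with $\tau=2^{-k}$, where $k\ge1$ is an integer. Here $h_r=h_c=2$, so (3.6) with $\beta=4$ gives $a=b=1$ and $q=8$. The initialization multiplies the third row by $2^k$, and phase 1 performs no steps. Phase 2 doubles the second column $k$ times and returns
$$
\begin{bmatrix}\lambda&-1&0\\0&0&\lambda\\0&0&-1\end{bmatrix}.
$$
This pencil has the optimal value $q_S=2$. By Proposition 2.2, every solution of (2.1) has $q_S>2^k$.

**Example 5.2.** Three random test families in [8] required regularization. Up to permutations, each has a block diagonal matrix $M$ with two blocks, of sizes $m_1\times n_1$ and $m_2\times n_2$, whose entries are almost surely nonzero. For this pattern,
$$
h_r=\max\{m_1/n_1,\ m_2/n_2\},\qquad h_c=\max\{n_1/m_1,\ n_2/m_2\}.
$$
Table 1 compares the values reported in [8] with the bound of Corollary 3.4, which holds for every pencil with the same pattern.

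**Table 1.** Quality factors after binary scaling.

| Section of [8] | Block sizes | $q_*$ | Range of $q_S$ reported in [8] | Proved bound for Algorithm 1 |
|---|---|---|---|---|
| 6.1 | $\frac n5\times\frac{4n}5$, $\frac{4n}5\times\frac n5$ | $4$ | $3.45\cdot10^6$ to $1.83\cdot10^9$ | $16$ |
| 6.3 | $140\times260$, $260\times140$ | $13/7$ | $9.08$ to $1.58\cdot10^{12}$ | $7.43$ |
| 6.4 | $100\times400$, $600\times50$ | $\sqrt{48}$ | $32.7$ to $9.90\cdot10^{22}$ | $27.72$ |

Thus the large quality factors observed for these families are not forced by their zero patterns.

## 6. Concluding remarks

We have shown that every pencil without zero rows or columns has a binary scaling whose quality factor is within a factor $4$ of the best real value. Once the target intervals are fixed, the scaling is uniquely determined by (3.2) and (3.3), and two finite monotone phases compute it. Its condition number is bounded in terms of the square of the best one. Both the threshold $4$ and this square are optimal for polynomial-time methods, unless $\mathrm P=\mathrm{NP}$.

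These results concern the balance, the conditioning and the cost of the scaling. A diagonal scaling preserves the eigenstructure, but we have not proved that a smaller $q_S$ gives more accurate computed eigenvalues, and we report no floating point experiments.

## Appendix A: Proof of Lemma 4.1

*Proof.* Let $p=(u,v)$ be a binary scaling with $q_S\le q$, and let $\sigma$ be its largest line sum. The sum of all entries of $\widetilde M$ is at least $\sigma$, so $r_{\max}$ and $c_{\max}$ are both at least $\sigma/d$. Hence every line sum is at least $\sigma/(dq)$.

Let $m_0$ be the smallest nonzero entry of $M$. By adding an integer constant to $u$, we may assume that $m_0/4\le\sigma<m_0$. Then $u_i<v_j$ whenever $m_{ij}>0$.

Let $G$ be the least integer with $4^G\ge4d^2q\mu/\epsilon$. Arrange the distinct values of the coordinates of $p$ in increasing order, and shorten to $G$ every gap between consecutive values that is longer than $G$. The resulting integer vector $p'$ has $\operatorname{osc}(p')\le(m+n-1)G$. Since $4^G<16d^2q\mu/\epsilon$, this gives the bound on $\kappa$.

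For $m_{ij}>0$, the difference $v_j-u_i$ either is unchanged or decreases to a value at least $G$. The corresponding entry of $\widetilde M$ therefore either is unchanged or increases to a value at most
$$
\mu m_04^{-G}\le\frac{\epsilon\sigma}{d^2q}.
$$
No line sum decreases, and each increases by at most $\epsilon\sigma/(dq)$, which is at most $\epsilon$ times its former value. Thus $q_S(p')\le(1+\epsilon)q$. ∎
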